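# Hyperspectral Super-Resolution with Coupled Block-Term Models: Exact Recoverability Threshold and an SVD-based Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how complex a scene can be before a hyperspectral and a multispectral image cease to determine it. The scene is a generic sum of Tucker terms of ranks $(L_r,L_r,N_r)$, a model that includes the CP model and linear mixing with low-rank abundance maps. We assume that the hyperspectral image can be unmixed and that the dimensions satisfy an explicit balance condition. Then the scene is recoverable if $\sum_r L_r$ is below an explicit threshold, and is not recoverable above it. The threshold is exact at finite sizes and extends past the range in which the multispectral image is identifiable. An SVD-based algorithm covers part of the recoverable range.

## I. Introduction

In *hyperspectral super-resolution*, an $I\times J\times K$ super-resolution image (SRI) is sought from two degraded copies. The multispectral image (MSI) has size $I\times J\times K_M$, and the hyperspectral image (HSI) has size $I_H\times J_H\times K$. Since there are far fewer measurements than entries, a model is needed. The basic theoretical question is how rich this model may be.

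Kanatsoulis et al. [2] proved recoverability for the canonical polyadic (CP) model. Prévost, Usevich, Comon and Brie [1] treated the Tucker model and found a barrier: recovery fails when the spectral rank exceeds $K_M$ and a spatial rank exceeds the size of the HSI. They asked for a larger range of recoverable ranks. They also showed, for special tensors of CP rank at most $\min(I_H,J_H)$, that the SRI may be recoverable although the decomposition of the MSI is not unique.

Sums of Tucker terms, one per material, can pass this barrier. Guarantees have been given for terms of rank $(L,L,1)$ [3], [5] and for terms that model endmember variability [4]. For the CP and block-term models, the published conditions that we know are only sufficient, and they leave the true limit open.

In this paper, we find that limit. Let $F$ be the sum of the spatial ranks of the terms, and put

$$F_*=\frac{K_M\,(IJ-I_HJ_H)}{I+J-I_H-J_H}.\tag{1}$$

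Under the two assumptions in the abstract, Theorem V.2 shows that a generic SRI is recoverable for $F<F_*$ and is not recoverable for $F>F_*$. At $F=F_*$ there are finitely many candidates. For square images, $F_*=K_M(I+I_H)/2$.

In the Indian Pines format used in [1], this raises the guaranteed CP rank from 128 in [2] to 539, and rank 541 is impossible. For abundance maps of rank 25, it raises the number of materials from 7 in [3] to 21, and 22 is impossible. We also give an SVD-based algorithm that reaches the threshold for square images when $K_M=2$.

The negative part is a parameter count. The difficulty is to show that the count is attained, with global uniqueness and no loss. We place the spectra on an elliptic curve and reduce the question to a tensor product of semistable vector bundles.

Several ingredients have precedents. Proving uniqueness through tangent spaces follows [11], where elliptic curves appear as an obstruction to uniqueness. The map (7) below is of the type used in the induction of [12]. Semistable bundles and restriction to curves are established tools for interpolation problems, see for example [13].

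Section II fixes the setting, and Section III reviews known conditions. Section IV reduces fusion to a bilinear system and gives the algorithm. Section V proves the threshold, and Section VI evaluates it.

## II. Background and notation

### A. Basic notation

We follow the tensor notation of [1]. Thus $\bullet_n$ is contraction in mode $n$, $\otimes$ is the outer product, and $[\![\mathcal G;A,B,C]\!]=\mathcal G\bullet_1A\bullet_2B\bullet_3C$. We abbreviate

$$p=I_H,\quad q=J_H,\quad k=K_M,\quad a=I-p\ge1,\quad b=J-q\ge1 .$$

A property is *generic* if it holds on a nonempty Zariski open subset of the complex parameter space. Such a property holds for almost all real parameters.

### B. Tensor decompositions

The SRI follows the block-term model

$$\mathcal Y=\sum_{r=1}^R[\![\mathcal G_r;A_r,B_r,C_r]\!],\tag{2}$$

where $\mathcal G_r\in\mathbb R^{L_r\times L_r\times N_r}$, $A_r\in\mathbb R^{I\times L_r}$, $B_r\in\mathbb R^{J\times L_r}$ and $C_r\in\mathbb R^{K\times N_r}$. We write

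$$F=\sum_rL_r,\qquad L=\max_rL_r,\qquad A=[A_1\cdots A_R],\qquad B=[B_1\cdots B_R].$$

Every matrix with $F$ columns, and every vector of length $F$, is partitioned in the same way. Throughout, $L\le\min(p,q)$ and $N_r\le\min(K,L_r^2)$. The parameters are drawn from a jointly absolutely continuous distribution.

If all $N_r=1$, the cores can be absorbed into the factors, and $\mathcal Y=\sum_rA_rB_r^{\mathsf T}\otimes C_r$. This is the *LL1 model*, with abundance maps $A_rB_r^{\mathsf T}$ and spectra $C_r$. If moreover all $L_r=1$, it is the CP model of rank $F$.

### C. Hyperspectral super-resolution and degradation model

The observations are

$$\mathcal Y_M=\mathcal Y\bullet_3P_M,\qquad \mathcal Y_H=\mathcal Y\bullet_1P_1\bullet_2P_2,\tag{3}$$

where $P_1,P_2,P_M$ are fixed known matrices of full row rank, with $p,q,k$ rows.

A *candidate* is a tensor of the form (2), with the same term sizes and arbitrary real parameters, that produces the same observations. The SRI is *recoverable* if it is the only candidate.

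## III. Data fusion from one identifiable image

### A. The case of an identifiable MSI

The usual argument decomposes the MSI on its own and then solves a linear system. It gives the following conditions.

- For the CP model, it suffices that $F\le\min\{2^{\lfloor\log_2(kJ)\rfloor-2},pq\}$ [2].
- For the LL1 model with equal ranks, [3, Theorem 1] requires $IJ\ge L^2R$, $pq\ge LR$ and
$$\min(\lfloor I/L\rfloor,R)+\min(\lfloor J/L\rfloor,R)+\min(k,R)\ge2R+2 .$$
- For larger $N_r$, the guarantee of [4] rests on a uniqueness theorem that requires $F\le\min(I,J)$.

Related results on coupled decompositions and slab sampling are in [6], [7].

### B. The case of an identifiable HSI

We start instead from the HSI, which has many bands. Our assumption is that it can be unmixed.

**(U)** With probability 1, any two decompositions of $\mathcal Y_H$ with the given term sizes have the same terms, up to order.

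**Proposition III.1.** *Assumption (U) holds in each of the following cases.*

*a) All $N_r=1$, and $R\le\min\{K,(p-L)(q-L)\}$.*

*b) All terms have size $(L,L,N)$, where $RN\le\min\{K,(p-L)(q-L)\}$, $2N\le L+1$ and $Np\le(L-N+1)(q-L)$.*

*c) The model is CP, $\min(p,q,K)\ge3$, and $m\le R\le\frac{pqK}{p+q+K-2}-m$, where $m=\max(p,q,K)$.*

Case c) is [8, Corollary 6.2], in the form stated in [9, Proposition 1.3]. Case a) with equal ranks is [10, Theorem 2.16]. Cases a) and b) are proved in the Appendix.

## IV. Block-term data fusion

### A. Model and completion problem

As in [1], invertible changes of spatial coordinates reduce the problem to $P_1=[\mathrm I_p\ 0]$ and $P_2=[\mathrm I_q\ 0]$. They preserve absolute continuity. Write

$$A=\begin{bmatrix}\bar A\\U\end{bmatrix},\qquad B=\begin{bmatrix}\bar B\\V\end{bmatrix},\qquad U\in\mathbb R^{a\times F},\quad V\in\mathbb R^{b\times F}.$$

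For any matrices $X,Y$ with $F$ columns, define the bilinear expression

$$\beta(X,Y)=\sum_r[\![\mathcal G_r;X_r,Y_r,P_MC_r]\!].$$

The MSI has four spatial blocks. One is $\beta(\bar A,\bar B)$. The other three, denoted by $\mathcal M_1,\mathcal M_2,\mathcal M_3$, give the system

$$\Phi(U,V):=\big(\beta(U,\bar B),\ \beta(\bar A,V),\ \beta(U,V)\big)=(\mathcal M_1,\mathcal M_2,\mathcal M_3).\tag{4}$$

It has $F(a+b)$ unknowns and $k(IJ-pq)$ equations. These numbers agree when $F=F_*$.

**Lemma IV.1.** *Under (U), with probability 1 the candidates are in bijection with the real solutions of (4).*

*Proof.* Each solution gives a candidate. Conversely, by (U), the terms of a candidate degrade to the true terms of $\mathcal Y_H$, up to order. The $r$th true term has multilinear rank exactly $(L_r,L_r,N_r)$. The term matched with it therefore has at least this size, and summing over $r$ shows that the sizes agree.

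A Tucker decomposition of minimal size is unique up to changes of basis. After these changes, the candidate has the true $\mathcal G_r,\bar A_r,\bar B_r,C_r$, so it comes from a solution of (4).

Suppose that two solutions with different $U$ give the same tensor. A nonzero row $z^{\mathsf T}$ of the difference then satisfies $\sum_r[\![\mathcal G_r;z_r^{\mathsf T},\bar B_r,C_r]\!]=0$. Adding multiples of $z^{\mathsf T}$ to a row of $\bar A$ preserves $\mathcal Y_H$ and changes each term with $z_r\ne0$. This gives infinitely many decompositions, contrary to (U). The same argument applies to $V$. ∎

For the LL1 model, put $c_r=P_MC_r\in\mathbb R^k$ and

$$\mathcal Z_A=\Big\{z:\ \sum_r\bar A_rz_r\otimes c_r=0\Big\},\qquad \mathcal Z_B=\Big\{z:\ \sum_r\bar B_rz_r\otimes c_r=0\Big\}.$$

We use the same definitions over $\mathbb C$. Note that $\beta(X,\bar B)=0$ exactly when the rows of $X$ lie in $\mathcal Z_B$. Likewise, $\beta(\bar A,Y)=0$ exactly when the rows of $Y$ lie in $\mathcal Z_A$.

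**Lemma IV.2.** *Suppose that any $\min(k,R)$ of the $c_r$ are independent. For generic $\bar A,\bar B$,*

$$e:=\dim\mathcal Z_A=\max(0,F-kp),\qquad g:=\dim\mathcal Z_B=\max(0,F-kq).$$

*Proof.* It suffices to find one $\bar A$ for which the defining map has rank $\min(F,kp)$. Let the columns of $\bar A$ run cyclically through the $p$ unit vectors. Since $L\le p$, each unit vector occurs in $\lfloor F/p\rfloor$ or $\lceil F/p\rceil$ different terms. A unit vector that occurs $n$ times contributes $\min(n,k)$ to the rank, and these contributions sum to $\min(F,kp)$. The argument for $\bar B$ is identical. ∎

### B. An SVD-based algorithm

Consider the LL1 model with $k\ge2$. Let $D(\tau)$ be the $F\times F$ diagonal matrix with blocks $(c_{r,1}+\tau c_{r,2})\mathrm I_{L_r}$. Let $M(\tau)$ be the first frontal slice of $\mathcal M_3$ plus $\tau$ times the second, so that $M(\tau)=UD(\tau)V^{\mathsf T}$.

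**Algorithm 1.** The input is $\mathcal Y_M$ and a decomposition of $\mathcal Y_H$.

1. Compute matrices $Z_A,Z_B$ whose columns are bases of $\mathcal Z_A,\mathcal Z_B$. Compute any $U_0,V_0$ with $\beta(U_0,\bar B)=\mathcal M_1$ and $\beta(\bar A,V_0)=\mathcal M_2$.
2. For $\tau=0,1,\dots,e$, compute the left kernel of
$$T(\tau)=\begin{bmatrix}U_0D(\tau)V_0^{\mathsf T}-M(\tau)&U_0D(\tau)Z_A\\ Z_B^{\mathsf T}D(\tau)V_0^{\mathsf T}&Z_B^{\mathsf T}D(\tau)Z_A\end{bmatrix}.$$
3. Write the sum of these kernels as the row space of $[\mathrm I_a\ X]$, and set $U=U_0+XZ_B^{\mathsf T}$.
4. Solve (4), which is now linear, for $V$.

Each step requires only SVDs and matrix products. The use of kernels to expose a hidden zero block is familiar from the theory of matrix spaces [14].

**Proposition IV.3.** *In the LL1 model, let $k\ge2$, $F<I+(k-1)p$ and $F\le J+(k-1)q$. With probability 1, system (4) has exactly one solution, and Algorithm 1 returns it.*

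*Proof.* The hypotheses say that $e<a$ and $g\le b$. Every solution has the form $U=U_0+XZ_B^{\mathsf T}$, $V=V_0+YZ_A^{\mathsf T}$, and satisfies

$$\begin{bmatrix}\mathrm I&X\\0&\mathrm I\end{bmatrix}T(\tau)\begin{bmatrix}\mathrm I&0\\Y^{\mathsf T}&\mathrm I\end{bmatrix}=\begin{bmatrix}0&UD(\tau)Z_A\\(VD(\tau)Z_B)^{\mathsf T}&*\end{bmatrix}.$$

Consider first the true solution. The ranks below do not depend on the bases chosen within the terms.

Generically, $D(\tau)$ vanishes on at most one block for each $\tau\in\mathbb C\cup\{\infty\}$. No nonzero vector of $\mathcal Z_A$ or $\mathcal Z_B$ is supported on a single block. Hence $D(\tau)Z_A$ and $D(\tau)Z_B$ always have full column rank.

The ranges of $D(\tau)Z_A$ form a cone of dimension at most $e+1\le a$. The kernel of a generic $U$ meets this cone only at zero, so $UD(\tau)Z_A$ has rank $e$ for every $\tau$. Also, for generic $V$, the matrices $VD(\tau)Z_B$ have rank $g$ at $\tau=0,\dots,e$.

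At these values, the left kernel of $T(\tau)$ therefore has dimension $a-e$. It consists of the vectors $\xi^{\mathsf T}[\mathrm I\ X]$ with $\xi^{\mathsf T}UD(\tau)Z_A=0$.

The Kronecker form [15] of the pencil $UD(\tau)Z_A$ has only blocks of size $(n+1)\times n$, with $0\le n\le e$. Such a block has left null vector $(1,\tau,\dots,\tau^n)$. By the Vandermonde determinant, the $e+1$ kernels span the row space of $[\mathrm I\ X]$.

Now let $(X',Y')$ describe any other solution. The displayed identity shows that the row space of $[\mathrm I\ X']$ meets each left kernel in dimension at least $a-e$. It thus contains every one of them, and $X'=X$. Finally, $V$ is unique because $UD(0)Z_A$ has full column rank. ∎

## V. Recoverability of the block-term model

### A. A rank criterion for exact recovery

The differential of $\Phi$ at $(U,V)$ is

$$d\Phi(X,Y)=\big(\beta(X,\bar B),\ \beta(\bar A,Y),\ \beta(X,V)+\beta(U,Y)\big).\tag{5}$$

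We consider two conditions over $\mathbb C$.

- **(C1)** The map $d\Phi$ is injective.
- **(C2)** If $(0,0,\beta(X,Y))\in\operatorname{Im}d\Phi$ for every $X\in\mathbb C^{a\times F}$, then $Y=0$.

**Proposition V.1.** *If (C1) holds for one complex choice of the parameters, then with probability 1 system (4) has finitely many solutions. If (C1) and (C2) hold for one common choice, then with probability 1 it has exactly one.*

*Proof.* Condition (C1) is Zariski open. Let $(X_\nu)$ be a basis of $\mathbb C^{a\times F}$. The two conditions together say that the linear map

$$\big(Y,(\theta_\nu)_\nu\big)\longmapsto\big((0,0,\beta(X_\nu,Y))-d\Phi(\theta_\nu)\big)_\nu$$

is injective, which is also Zariski open. In each case the conditions therefore hold generically. By Fubini's theorem, we may fix $\mathcal G_r,C_r,\bar A,\bar B$ for which they hold at generic $(U,V)$.

Let $\mathcal S$ be the Zariski closure of the image of $\Phi$. It is irreducible, and by (C1) it has dimension $F(a+b)$. The fiber dimension theorem gives the first statement.

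For generic $(U,V)$, the point $\Phi(U,V)$ is a smooth point of $\mathcal S$, with tangent space $\operatorname{Im}d\Phi_{(U,V)}$. If $\Phi(U',V')=\Phi(U,V)$, then the image of $d\Phi_{(U',V')}$ lies in this tangent space. Hence, for every $X$,

$$(0,0,\beta(X,V'-V))=d\Phi_{(U',V')}(X,0)-d\Phi_{(U,V)}(X,0)\in\operatorname{Im}d\Phi_{(U,V)}.$$

Condition (C2) gives $V'=V$. Then $0=\Phi(U',V)-\Phi(U,V)=d\Phi(U'-U,0)$, and (C1) gives $U'=U$. ∎

### B. Exact recoverability for generic tensors

**Theorem V.2.** *Let the SRI follow (2)–(3). Assume (U) and the balance condition*

$$F_*>L+\max\{I+(K_M-1)I_H,\ \ J+(K_M-1)J_H\}.\tag{6}$$

*Then the following hold with probability 1.*

1. *If $F<F_*$, the SRI is recoverable.*
2. *If $F=F_*$, there are finitely many candidates.*
3. *If $F>F_*$, there are infinitely many candidates, with parameters arbitrarily close to the true ones. This part does not require (6).*

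*Proof.* By Lemma IV.1, it suffices to count the solutions of (4).

*Proof of 3).* System (4) has more unknowns than equations. Near a generic real point, $d\Phi$ has constant rank. By the constant rank theorem, the real solutions near that point form a manifold of positive dimension.

*Proof of 1) and 2).* Proposition V.7 below provides complex parameters that satisfy (C1), and also (C2) if $F<F_*$. Apply Proposition V.1. ∎

For square images, condition (6) reads $(K_M-2)(I-I_H)>2L$. This gives a statement for linear mixing whose hypotheses involve only the dimensions.

**Corollary V.3.** *Let $I=J$, $I_H=J_H$, $I\ge3I_H$ and $K_M\ge2$. Consider the LL1 model with $R\le\min\{K,(I_H-L)^2\}$. With probability 1, the SRI is recoverable if*

$$\sum_rL_r<\frac{K_M(I+I_H)}2,$$

*and it is not recoverable if the reverse strict inequality holds.*

*Proof.* Proposition III.1 a) gives (U), and the hypothesis on $R$ forces $L<I_H$. If $K_M\ge3$, then (6) holds. If $K_M=2$, use Proposition IV.3, Lemma IV.1 and part 3 of the theorem. ∎

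**Remark V.4.** Condition (6) cannot simply be dropped. Take the square LL1 model under (U) with $K_M=1$, which is pansharpening, and scale the terms so that all $c_r=1$.

If $F\le I_H$, the linear equations in (4) determine $U$ and $V$. If $F>I_H$, choose nonzero $z\in\mathcal Z_A$ and $w\in\mathcal Z_B$, and put $Q=\mathrm I+\varepsilon zw^{\mathsf T}$. The factors $(AQ,BQ^{-\mathsf T})$ give infinitely many solutions. The exact condition is therefore $F\le I_H$, although $F_*=(I+I_H)/2$.

### C. Construction on an elliptic curve

Let $\Gamma$ be a complex elliptic curve with holomorphic differential $dt$. The *slope* of a vector bundle is $\mu=\deg/\operatorname{rank}$. A bundle is *semistable* if no subsheaf has larger slope. It is *stable* if every nonzero subsheaf of smaller rank has smaller slope. We use the following classical facts [16]–[18].

- **(E1)** For each rank and degree, there is a semistable bundle that is a direct sum of pairwise nonisomorphic stable bundles of equal slope. A nonzero map between stable bundles of equal slope is an isomorphism.
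- **(E2)** Duals and tensor products of semistable bundles are semistable.
- **(E3)** By Riemann–Roch and Serre duality, nonzero bundles $E,H$ satisfy
$$\dim\operatorname{Hom}(E,H)-\dim\operatorname{Hom}(H,E)=\operatorname{rank}E\cdot\operatorname{rank}H\cdot(\mu(H)-\mu(E)).$$
- **(E4)** A semistable bundle has no nonzero sections if $\mu<0$, and is generated by its sections if $\mu>1$. If $\mu=0$, its twist by a generic line bundle of degree zero has no nonzero sections.

A line bundle $\mathscr L$ of degree $k$ has a basis of sections $\vartheta_1,\dots,\vartheta_k$. Put $c(t)=(\vartheta_1(t),\dots,\vartheta_k(t))$. Changing the local frame of $\mathscr L$ only rescales $c(t)$, which affects none of the rank conditions below. Residues of sections of $\mathscr L^{-1}$ are taken in the dual frame. Serre duality gives the following form of the residue theorem.

- **(E5)** Let $t_i$ be distinct points and $w_i$ vectors. A vector-valued meromorphic function with at most simple poles at the $t_i$, no other poles, and residues $w_i$ exists if and only if $\sum_iw_i=0$. For a vector-valued meromorphic section of $\mathscr L^{-1}$, the condition is $\sum_iw_i\otimes c(t_i)=0$.

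We first solve an auxiliary problem. Given $(s_i,x_i)\in\Gamma\times\mathbb C^a$ for $i\le e$, and $(s'_j,y_j)\in\Gamma\times\mathbb C^b$ for $j\le g$, define

$$\Lambda(\xi,\eta)=\sum_{j=1}^g\xi_j\otimes y_j\otimes c(s'_j)+\sum_{i=1}^ex_i\otimes\eta_i\otimes c(s_i),\qquad\xi_j\in\mathbb C^a,\ \eta_i\in\mathbb C^b.\tag{7}$$

**Lemma V.5.** *Let $a\ge b$, $e>a$, $g>b$ and $\chi:=kab-eb-ga\ge0$. One can choose $\mathscr L$ and the data in (7) so that $\Lambda$ is injective. If $\chi>0$, one can also arrange that, for some $t\in\Gamma$,*

$$\mathbb C^a\otimes y\otimes c(t)\subset\operatorname{Im}\Lambda\quad\Longrightarrow\quad y=0.\tag{8}$$

*Proof.* *Choice of the data.* Take a bundle $E$ of rank $a$ and degree $e$ as in (E1). By (E4), it is generated by its sections. By Kleiman's transversality theorem [19], $a$ generic sections define a map $\mathcal O^a\to E$ whose determinant has $e$ simple zeros $s_1,\dots,s_e$.

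This identifies $E$ with a sheaf of $\mathbb C^a$-valued meromorphic functions. They have at most simple poles at the $s_i$, and their residue at $s_i$ lies in a fixed line $\mathbb Cx_i$, with $x_i\neq0$.

In the same way, a bundle $E'$ of rank $b$ and degree $g$ gives the data $(s'_j,y_j)$. After translating $E'$ along $\Gamma$, no $s'_j$ equals any $s_i$.

*Injectivity.* Suppose that $\Lambda(\xi,\eta)=0$. By (E5), there is a matrix-valued meromorphic section of $\mathscr L^{-1}$ with residues $x_i\otimes\eta_i$ at $s_i$ and $\xi_j\otimes y_j$ at $s'_j$. It is a holomorphic section of $E\otimes E'\otimes\mathscr L^{-1}$. This bundle is semistable by (E2), and its slope is

$$\frac ea+\frac gb-k=-\frac{\chi}{ab}\le0 .$$

Choose $\mathscr L$ generic. By (E4) the section is zero, so $\xi=0$ and $\eta=0$.

*Property (8).* Let $\delta=\chi/(ab)>0$ and $H=(E')^*\otimes\mathscr L$. Then $H$ is semistable of rank $b$ and slope $\mu(E)+\delta$. Let $H_0\subset H$ be the sum of the images of all maps $E\to H$, and let $\rho$ be its rank. By (E3), $\rho>0$. We claim that $\rho=b$.

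Suppose that $\rho<b$. Let $E_1,\dots,E_h$ be the stable summands of $E$, with ranks $a_1,\dots,a_h$. We have $\operatorname{Hom}(E_m,H_0)=\operatorname{Hom}(E_m,H)$ and $\mu(H_0)\le\mu(H)$. Two applications of (E3) give

$$\dim\operatorname{Hom}(H_0,E_m)\ \ge\ a_mb\delta-a_m\rho\delta\ >0 .$$

Choose a nonzero map $\pi_m:H_0\to E_m$ for each $m$. The sheaf $H_0$ is generated by images of the $E_n$, and $\operatorname{Hom}(E_n,E_m)=0$ for $n\ne m$. Hence some $\iota_m:E_m\to H_0$ satisfies $\pi_m\iota_m\ne0$.

By (E1), the resulting composite $E\to H_0\to E$ is block diagonal with invertible blocks. Thus $\rho\ge a\ge b$, a contradiction. This proves the claim.

Choose $t$, different from all $s_i$ and $s'_j$, near which $H_0=H$. A map $\varphi:E\to H$ is a pairing $E\otimes E'\to\mathscr L$. It is represented by an $a\times b$ matrix of sections of $\mathscr L$ satisfying

$$x_i^{\mathsf T}\varphi(s_i)=0,\qquad\varphi(s'_j)y_j=0.$$

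Its coefficients in the basis $(\vartheta_\nu)$ define a linear functional that sends $u\otimes v\otimes c(s)$ to $u^{\mathsf T}\varphi(s)v$. This functional vanishes on $\operatorname{Im}\Lambda$. By the choice of $t$, for each $y\ne0$ there are $\varphi$ and $u$ with $u^{\mathsf T}\varphi(t)y\ne0$. This proves (8). ∎

In Lemma V.5, the two families of points must be disjoint. If $s_i=s'_j$, then $x_i\otimes y_j\otimes c(s_i)$ belongs to both sums in (7). In the imaging problem, however, the row and column factors of a material share one spectrum. The next lemma overcomes this by exchanging the points that carry the spectra for new ones.

**Lemma V.6.** *Let $t_1,\dots,t_R\in\Gamma$ be distinct, with any $k$ of the vectors $c_r=c(t_r)$ independent. Assume that $e=F-kp\ge a+L$. Let $\Omega$ be a nonempty Zariski open subset of $(\Gamma\times\mathbb C^a)^e$. Then there are complex matrices $\bar A,U$, a point $(s_i,x_i)_i\in\Omega$, and a linear isomorphism $\lambda:\mathcal Z_A\to\mathbb C^e$ such that*

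$$\sum_rU_rz_r\otimes c_r=\sum_{i=1}^e\lambda_i(z)\,x_i\otimes c(s_i)\qquad\text{for all }z\in\mathcal Z_A.\tag{9}$$

*Proof.* Take $\bar A$ generic, and let $\hat A_r$ consist of the first $L$ rows of $\bar A_r$. Each $\hat A_r$ has full column rank, and $\dim\mathcal Z_A=e$ by Lemma IV.2.

For $z\in\mathcal Z_A$, (E5) gives a $\mathbb C^L$-valued meromorphic section $f_z$ of $\mathscr L^{-1}$ with residues $\hat A_rz_r$ at the $t_r$. It is unique by (E4). The map $z\mapsto f_z$ is linear and injective.

The functionals $z\mapsto\alpha^{\mathsf T}f_z(s)$, for $\alpha\in\mathbb C^L$ and $s\notin\{t_1,\dots,t_R\}$, therefore span the dual of $\mathcal Z_A$. It follows that

$$\lambda_i(z)=-\alpha_i^{\mathsf T}f_z(s_i),\qquad i=1,\dots,e,$$

defines an isomorphism for all $(s_i,\alpha_i)_i$ in a nonempty Zariski open set $\Omega'\subset(\Gamma\times\mathbb C^L)^e$. Shrink $\Omega'$ so that the $s_i$ are distinct from each other and from the $t_r$.

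Consider the pairs of full-row-rank matrices $x=[x_1\cdots x_e]$ and $\alpha=[\alpha_1\cdots\alpha_e]$ with $x\alpha^{\mathsf T}=0$. Since $e\ge a+L$, every full-row-rank $x$ occurs in such a pair, and so does every full-row-rank $\alpha$. The pairs form a single orbit of $GL_e(\mathbb C)$, so they form an irreducible variety.

In the product of this variety with $\Gamma^e$, the preimages of $\Omega$ and $\Omega'$ are nonempty and open, and hence they meet. We can thus arrange that

$$(s_i,x_i)_i\in\Omega,\qquad(s_i,\alpha_i)_i\in\Omega',\qquad\sum_ix_i\alpha_i^{\mathsf T}=0 .$$

By (E5), there is an $a\times L$ meromorphic matrix function $\sigma$ with residues $x_i\alpha_i^{\mathsf T}$ at the $s_i$ and no other poles. Define

$$U_r=\sigma(t_r)\hat A_r .$$

The section $\sigma f_z$ has at most simple poles. Its residues are $U_rz_r$ at $t_r$ and $-\lambda_i(z)x_i$ at $s_i$. Applying (E5) to it gives (9). ∎

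**Proposition V.7.** *Assume (6) and $F\le F_*$. There are complex parameters satisfying (C1). If $F<F_*$, they can be chosen to satisfy (C2) as well.*

*Proof.* *Reductions.* Exchanging the spatial modes if necessary, we label them from the outset so that $a\ge b$. This changes neither the hypotheses nor the conclusions of Theorem V.2.

Let the first frontal slice of each core be the identity, and let the other slices be zero. Since $P_M$ is onto, we then have $\beta(X,Y)=\sum_rX_rY_r^{\mathsf T}\otimes c_r$, with vectors $c_r\in\mathbb C^k$ that we may choose freely.

Conditions (C1) and (C2) remain true when terms are deleted. If $F<F_*$, we may therefore add terms of rank one until $F$ is the largest integer below $F_*$. The right side of (6) is an integer, so in both cases

$$e=F-kp\ge a+L,\qquad g=F-kq\ge b+L .$$

Moreover,

$$\chi=kab-eb-ga=(a+b)(F_*-F).$$

*Choice of the parameters.* Take $\mathscr L$ from Lemma V.5. Consider the tuples

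$$\big((s_i,x_i)_i,\ (s'_j,y_j)_j,\ (t_r)_r\big)$$

for which $\Lambda$ is injective and, if $\chi>0$, property (8) holds at every $t_r$. They form a Zariski open set, by the first argument in the proof of Proposition V.1. Lemma V.5, with all $t_r=t$, shows that this set is nonempty.

The set therefore contains a tuple in which the $t_r$ are distinct and any $k$ of the vectors $c_r=c(t_r)$ are independent. Fix these $t_r$.

Keeping $(s'_j,y_j)_j$ fixed, apply Lemma V.6 to the open set of permissible $(s_i,x_i)_i$. This determines $\bar A$, $U$ and new data $(s_i,x_i)_i$. Keeping these fixed, apply the same lemma in the second mode to determine $\bar B$, $V$ and new data $(s'_j,y_j)_j$. The final tuple is still in the open set.

*Verification.* The first two components of (5) vanish exactly when the rows of $X$ lie in $\mathcal Z_B$ and the rows of $Y$ lie in $\mathcal Z_A$. Apply the two isomorphisms from Lemma V.6 row by row. They identify such pairs $(X,Y)$ with all pairs $(\xi,\eta)$, and (9) gives

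$$d\Phi(X,Y)=(0,0,\Lambda(\xi,\eta)).$$

Thus injectivity of $\Lambda$ implies (C1). It also follows that $(0,0,\mathcal T)\in\operatorname{Im}d\Phi$ if and only if $\mathcal T\in\operatorname{Im}\Lambda$.

Now let $\chi>0$, and let $Y$ satisfy the premise of (C2). Take a column $y$ of $Y_r$, and let $X$ range over the matrices supported on the corresponding column. We obtain $\mathbb C^a\otimes y\otimes c(t_r)\subset\operatorname{Im}\Lambda$, so $y=0$ by (8). Hence $Y=0$. ∎

## VI. Numerical examples

We evaluate the bounds in the Indian Pines format of [1], where $I=J=144$, $I_H=J_H=36$, $K=200$ and $K_M=6$. Here $F_*=540$, and (6) reads $540>324+L$. All entries of Table I are numbers of terms $R$, computed from the stated formulas without simulation.

The third column bounds every argument that relies on identifying the MSI alone. It is the number $IJk$ of MSI entries divided by the dimension $L(I+J-2L)+N(L^2+k-N)$ of one term, rounded down.

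**Table I. Number of terms in the Indian Pines format**

| Term size | Earlier guarantee | Ceiling for MSI identifiability | Algorithm 1 | Recoverable | Not recoverable |
|---|---|---|---|---|---|
| $(1,1,1)$ | 128 [2] | 426 | 323 | $R\le539$ | $R\ge541$ |
| $(25,25,1)$ | 7 [3] | 18 | 12 | $R\le21$ | $R\ge22$ |
| $(16,16,3)$ | at most 9 [4] | 25 | not applicable | $R\le33$ | $R\ge34$ |

Inserting the identifiability bound of [8] into the argument of [2] would raise 128 to 282. In every row, Proposition III.1 verifies (U) up to and including the first non-recoverable value. Non-recoverability persists when terms are added.

For CP ranks 427 to 539, a generic MSI has infinitely many decompositions, yet the SRI is recoverable. The phenomenon observed in [1] for special tensors is thus generic over a whole range of ranks. The recoverable scenes with 21 materials have multilinear rank $(144,144,21)$, well inside the region where the unstructured Tucker model fails.

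## VII. Conclusion

When the HSI can be unmixed and (6) holds, generic recoverability in the CP, LL1 and square block-term models is governed by the single number $F_*$. It depends neither on the spectral ranks of the terms nor on how the total spatial rank is shared among them.

Several questions are not settled here. At $F=F_*$ we prove finiteness only. We do not treat very elongated images, HSIs that cannot be unmixed, or noise. Algorithm 1 takes the unmixed HSI as input, and for $K_M\ge3$ it stops short of the threshold. We do not know whether the rest of the recoverable range admits an efficient algorithm.

## Appendix: Uniqueness of the HSI decomposition

We prove cases a) and b) of Proposition III.1 over $\mathbb C$. Fix generic cores. For $z\in\mathbb C^{N_r}$, let $G_r(z)$ be the combination of the frontal slices of $\mathcal G_r$ with coefficients $z$. Put

$$\mathcal W_r=\{\bar A_rG_r(z)\bar B_r^{\mathsf T}:z\in\mathbb C^{N_r}\}.$$

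Generically this space has dimension $N_r$.

*Low-rank combinations.* Let $\Sigma$ be a nonempty set of indices. Suppose that

$$W=\sum_{r\in\Sigma}W_r,\qquad W_r=\bar A_rG_r(z_r)\bar B_r^{\mathsf T},\qquad z_r\ne0,$$

has rank $\rho\le L$. We allow $\rho=0$.

Put $\mathsf P=\mathbb C^p/\operatorname{col}W$ and $\mathsf Q=\mathbb C^q/\operatorname{row}W$, and let $\pi$ be the projection onto $\mathsf P\otimes\mathsf Q$. Let $\mathsf P_0\subset\mathsf P$ and $\mathsf Q_0\subset\mathsf Q$ be the images of $\sum_{\Sigma}\operatorname{col}W_r$ and $\sum_\Sigma\operatorname{row}W_r$. Finally, let $S=\pi(\sum_\Sigma\mathcal W_r)$.

For fixed $\Sigma$ and $\rho$, the tuples $(\bar A,\bar B,(z_r))$ as above form a finite union of smooth varieties. By generic smoothness, their projections are submersive at every point over a generic $(\bar A,\bar B)$. Thus any first-order variation of $(\bar A,\bar B)$ extends to a variation along which $W$ has constant rank. Such a variation satisfies $\pi(\dot W)=0$.

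Apply this to a variation of a single $\bar A_r$ or $\bar B_r$, with $r\in\Sigma$. We obtain $\pi(\Xi W_r)\in S$ and $\pi(W_r\Xi')\in S$ for all matrices $\Xi,\Xi'$. Hence

$$\mathsf P_0\otimes\mathsf Q+\mathsf P\otimes\mathsf Q_0\subset S.\tag{10}$$

Since $\pi(W)=0$, we have $\dim S<\sum_\Sigma N_r\le(p-L)(q-L)$. So $S\ne\mathsf P\otimes\mathsf Q$, and (10) gives $\mathsf P_0\ne\mathsf P$ and $\mathsf Q_0\ne\mathsf Q$.

*Case a).* Here $S\subset\mathsf P_0\otimes\mathsf Q_0$, so (10) forces $\mathsf P_0=0$. The column spaces of the $\bar A_r$ are generic and $\rho<p$. Therefore

$$\rho=\sum_{r\in\Sigma}L_r.\tag{11}$$

*Case b).* Let $\mathcal C_r\subset\mathbb C^L$ consist of the vectors $\psi$ with $\psi^{\mathsf T}G_r(z)=0$ for some $z\ne0$. These are $L$ generic bilinear equations on $\mathbb P^{L-1}\times\mathbb P^{N-1}$, so $\mathcal C_r$ has codimension at least $L-N+1$.

For a fixed $\phi\ne0$, the vectors $\bar A_r^{\mathsf T}\phi$ vary freely and independently with $\bar A$. A dimension count shows that, for generic $\bar A$, the cone

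$$\{\phi\in\mathbb C^p:\ \bar A_r^{\mathsf T}\phi\in\mathcal C_r\text{ for all }r\in\Sigma\}$$

has dimension at most $\max\{0,\ p-|\Sigma|(L-N+1)\}$.

This cone contains the annihilator of $\sum_\Sigma\operatorname{col}W_r$, which is nonzero because $\mathsf P_0\ne\mathsf P$. Hence $|\Sigma|(L-N+1)<p$. The hypothesis then gives $\dim S<|\Sigma|N<q-L\le\dim\mathsf Q$, and (10) forces $\mathsf P_0=0$.

The annihilator therefore has dimension $p-\rho\ge p-L$. It follows that $|\Sigma|(L-N+1)\le L$. Since $2N\le L+1$, we conclude that $|\Sigma|=1$.

*Uniqueness.* In both cases $\rho=0$ is impossible, so the sum $\mathcal W=\bigoplus_r\mathcal W_r$ is direct. The matrix $[C_1\cdots C_R]$ generically has full column rank, so the frontal slices of $\mathcal Y_H$ span $\mathcal W$. By counting dimensions, any other decomposition gives a splitting $\mathcal W=\bigoplus_r\mathcal W'_r$, where $\mathcal W'_r$ has dimension $N_r$ and contains only matrices of rank at most $L_r$.

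In case a), let $\Sigma_r$ be the support of a generator of $\mathcal W'_r$. These nonempty sets cover all indices, and (11) gives $\sum_r\sum_{s\in\Sigma_r}L_s\le F$. They are therefore disjoint singletons.

In case b), each $\mathcal W'_r$ lies in the union of the $\mathcal W_s$, so it equals one of them.

In both cases the two splittings agree up to order. The terms are obtained by projecting the slices of $\mathcal Y_H$ onto the summands, so the terms agree as well. ∎
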